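\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition} \newtheorem{Definition}[Theorem]{Definition}

\title{An efficiency ceiling for principal components estimated from halfspace depth ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
The Depth Covariance Matrix (DCM) estimates principal components by weighting each spatial sign with a function of its depth. We ask how efficient the best such function is. For Mahalanobis ranks, suitable scores are fully efficient. We show that this fails for halfspace depth. At the normal distribution there is a ceiling below 1 for the DCM, for the depth-weighted Tyler matrix, and for every equivariant estimator that is asymptotically linear in smooth functions of the depths and signs. In two dimensions the ceiling is exactly $27/28$, and we give the weights that approach it. We obtain its exact value up to dimension 13. As the dimension $p$ grows, it becomes exponentially close to the efficiency $p/(p+2)$ available from signs alone. Heavy tails remove the ceiling: at the $t_\nu$ distribution with $3\le p\le 9$, full efficiency can be approached if and only if $\nu$ is at most an explicit constant, which is $3+\sqrt{21}$ for $p=3$.
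\vspace{.5cm}

\section{Introduction}
Spatial signs offer a simple route to robust Principal Components Analysis (PCA). For elliptical data the Sign Covariance Matrix (SCM) has the correct eigenvectors \citep{locantore99,visuri00}, and the M-estimator of \cite{tyler87} makes the best use of the signs \citep{magyar14}. Discarding all magnitudes has a price, however. At the $p$-variate normal distribution, Tyler's estimator has efficiency $p/(p+2)$.

To recover this loss, \cite{majumdar15} multiplied each sign by a decreasing function of its depth, called a \emph{htped}. The covariance matrix of the resulting multivariate ranks is the Depth Covariance Matrix (DCM). The same weights give a depth-weighted version of Tyler's matrix. In the simulations of that paper, one particular htped of halfspace depth raises the bivariate normal efficiency of Tyler's matrix from 0.50 to 0.78. Since the htped is arbitrary, it is natural to ask how far a better choice would go. Experience with other ranks suggests that it would go all the way: procedures based on signs and ranks of Mahalanobis distances are efficient at any regular elliptical density for which their scores are designed \citep{hop06,hpv14}.

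We show that halfspace depth behaves differently. Some perturbations of the normal density leave every smooth rank average unchanged to first order, and yet are correlated with a rotation of the principal axes. The information they carry is lost under every htped. We find all such perturbations within the relevant spherical harmonic, and from them the best possible efficiency. It is $27/28$ for $p=2$, about $0.901$ for $p=3$, and $p/(p+2)+O(e^{-cp})$ for large $p$. For $t_\nu$ distributions the obstruction disappears below a critical value of $\nu$.

The closest earlier work concerns fixed weight functions. \cite{masse04} derived the asymptotics of the sample halfspace depth, and \cite{zuocui05} those of general depth-weighted scatter matrices. Our linearization is of their type and serves only as a starting point. \cite{mc22} give efficiencies for weighted sign matrices, using formulas that treat the weight as a known function of the Mahalanobis distance. To our knowledge, the best efficiency attainable from sample halfspace depths has not been studied.

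Section \ref{sec:prelim} sets up the model and the estimators. Section \ref{sec:asym} reduces the question to a projection in a Hilbert space. Section \ref{sec:eff} contains the main results, for normal and $t$ distributions, and Section \ref{sec:conc} lists what remains open. Appendix \ref{app:A} constructs the perturbations, and Appendix \ref{app:B} contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Elliptical distributions and efficiency}
Let $p\ge2$, and write $S(x)=x/\|x\|$ for the spatial sign. We observe independent copies $X_1,\dots,X_n$ of $X=O\Lambda^{1/2}Z$, where $O=(\gamma_1,\dots,\gamma_p)$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_1>\dots>\lambda_p>0$. The center is taken to be known and equal to 0 (see Lemma \ref{lem:lin} for an estimated center). The vector $Z$ has density $f(\|z\|)$, so that $R=\|Z\|$ and $U=S(Z)$ are independent. We assume:

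\vspace{1em}
\noindent\textbf{(E1)} \textit{Smoothness}: $f$ is positive, decreasing and continuously differentiable on $[0,\infty)$;

\noindent\textbf{(E2)} \textit{Finite information}: $\psi(r)=-rf'(r)/f(r)$ satisfies $E\psi(R)^2<\infty$.
\vspace{1em}

Let $\rho$ be the density of $R$. Inner products and norms of functions of $r$ refer to $L^2=L^2(\rho)$, and $Eg$ means $Eg(R)$. Let $f_1$ and $\bar F_1$ be the density and survival function of one coordinate of $Z$. With $\beta=(p-1)/2$, a coordinate of $U$ has density $\omega(t)=c_p(1-t^2)^{\beta-1}$ on $(-1,1)$, where $c_p=\Gamma(p/2)/(\sqrt\pi\,\Gamma(\beta))$. Put
\[
P_2(t)=\frac{pt^2-1}{p-1},\qquad H(t)=\int_t^1P_2(u)\omega(u)\,du=\frac{c_p}{2\beta}\,t(1-t^2)^\beta\quad(0\le t\le1),
\]
and set $H(t)=\omega(t)=0$ for $t>1$.

Rotating $\gamma_i$ towards $\gamma_k$ gives a submodel with score
\begin{equation}\label{eq:score}
a_{ik}\,\psi(R)\,U_iU_k,\qquad a_{ik}=(\lambda_i-\lambda_k)/\sqrt{\lambda_i\lambda_k}.
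\end{equation}
Its Fisher information is $I_{ik}=a_{ik}^2\|\psi\|^2/(p(p+2))$. We define the \emph{efficiency} of an estimator $\hat\gamma_i$ as $\sum_{k\ne i}I_{ik}^{-1}$ divided by $\Tr AVar(\sqrt n\hat\gamma_i)$. At the normal distribution this is the efficiency relative to classical PCA.

\subsection{Estimators based on halfspace depth ranks}
The halfspace depth $D(x)$ is the infimum of the probabilities of closed halfspaces containing $x$ \citep{tukey75}. Its sample version $D_n(x)$ uses the empirical distribution. Both are affine invariant, and $D(X)=\bar F_1(R)$.

A \emph{weight} is a function $W\in C^1[0,1]$. We identify it with its radial form $w(r)=W(\bar F_1(r))$. A htped $h$ corresponds to the nonnegative, nonincreasing weight $W=h^2$, but we impose no sign or monotonicity condition unless stated. For $Ew>0$ and $W_j=W(D_n(X_j))$, the sample DCM is $n^{-1}\sum_jW_jS(X_j)S(X_j)^T$. The depth-weighted Tyler matrix solves
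\begin{equation}\label{eq:tyler}
V=\frac{p}{\sum_jW_j}\sum_{j=1}^nW_j\frac{X_jX_j^T}{X_j^TV^{-1}X_j},\qquad\det V=1 .
\end{equation}
For definiteness we take the solution nearest to Tyler's matrix in Frobenius norm, and Tyler's matrix itself if there is no unique nearest solution. Our upper bounds apply to a much larger class of estimators.

\begin{Definition}\label{def:rank}
A \emph{rank score} is a function $J(d,s)$ on $[0,1]\times\mathbb S^{p-1}$ such that $J$ and $\partial_dJ$ are continuous and $EJ(D(X),S(X))=0$. A unit vector $\hat\gamma_i$, signed so that $\gamma_i^T\hat\gamma_i\ge0$, is a \emph{halfspace rank estimator} if it is orthogonally equivariant up to sign and, for each $k\neq i$, there is a rank score $J_k$ with
\[
\sqrt n\,\gamma_k^T\hat\gamma_i=\frac1{\sqrt n}\sum_{j=1}^nJ_k(D_n(X_j),S(X_j))+o_P(1).
\]
\end{Definition}

The $J_k$ may depend on the true distribution. By the delta method, the class contains every consistent equivariant estimator that is a smooth function of finitely many averages of smooth functions of $(D_n(X_j),S(X_j))$. We write $e^*$ for the supremum of the efficiency over this class.

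\section{Asymptotic results}\label{sec:asym}
\subsection{Rank averages}
The effect of estimating the depth is described by the Volterra operator
\begin{equation}\label{eq:T}
Tw(r)=w(r)-\int_0^r\frac{\rho(s)}{f_1(s)}\,H(s/r)\,w'(s)\,ds .
\end{equation}
Since $S(X)$ and $U$ are smooth odd functions of each other, it is enough to state the linearization for $X=Z$.

\begin{Lemma}\label{lem:lin}
Let $X=Z$ and let $J$ be a rank score. Then
\[
\frac1{\sqrt n}\sum_jJ(D_n(X_j),S(X_j))=\frac1{\sqrt n}\sum_j\xi(X_j)+o_P(1),
\]
where $\xi(z)=J(D(z),S(z))+E\big[\partial_dJ(D(Z),U)\,(\one\{U^Tz\ge R\}-D(Z))\big]$. For $i\ne k$,
\begin{equation}\label{eq:proj}
E[\xi(rU)U_iU_k]=Tw(r),\quad\text{where } W(d)=E[J(d,U)U_iU_k].
\end{equation}
If $J(d,u)=W(d)u_iu_k$, then $\xi(ru)=Tw(r)u_iu_k$. If $J$ is $C^2$ and even in its second argument, the expansion also holds for signs computed about a $\sqrt n$-consistent estimate of the center.
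\end{Lemma}

\subsection{Eigenvectors and blind scores}
\begin{Definition}
A function $\sigma\in L^2$ is a \emph{blind score} if $\langle Tw,\sigma\rangle=0$ for every weight $w$. We write $\N$ for the space of blind scores and $\Pi$ for the orthogonal projection onto it.
\end{Definition}

By \eqref{eq:proj}, local alternatives with score $\sigma(R)U_iU_k$, $\sigma\in\N$, shift the limiting distribution of no rank average.

\begin{Theorem}\label{thm:general}
Assume (E1) and (E2), and let $w$ be a weight with $Ew>0$.
\begin{enumerate}
\item[(a)] The eigenvectors of the depth-weighted Tyler matrix are halfspace rank estimators, with efficiency
\[
e(w)=\frac{p^2(Ew)^2}{\|Tw\|^2\|\psi\|^2}=\frac{\langle Tw,\psi\rangle^2}{\|Tw\|^2\|\psi\|^2}.
\]
\item[(b)] The eigenvectors of the DCM are halfspace rank estimators, with efficiency at most $e(w)$.
\item[(c)] $e^*=\sup_we(w)=1-\|\Pi\psi\|^2/\|\psi\|^2$.
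\end{enumerate}
\end{Theorem}

For constant weights, part (b) is the eigenvector comparison of \cite{magyar14}. If the population depth were used, $Tw$ would be replaced by $w$ in the first formula for $e(w)$. Since $(Ew)^2\le\|w\|^2$, weighting could then only hurt. Thus the whole gain over signs comes from the estimation error in $D_n$, an instance of the benefit of estimated nuisance parameters noted by \cite{pierce82}. Lemma 4.1 of \cite{majumdar15}, which treats this error as negligible, does not hold for halfspace depth, and we do not use it.

\section{Efficiency properties}\label{sec:eff}
\subsection{The normal distribution}
Let $(a)_n$ be the rising factorial and $\Delta$ the forward difference with step 1. Put
\[
q=2+\frac1{p-1},\qquad\ell_0(a)=\frac{\Gamma(a/\beta+q)}{\Gamma(a/\beta)},\qquad\ell_0(0)=0 .
\]

\begin{Theorem}\label{thm:normal}
Let $X$ be normal.
\begin{enumerate}
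\item[(a)] The space $\N$ has dimension $2\lceil(p-1)/12\rceil-1$.
\item[(b)] For every $p\ge2$,
\begin{equation}\label{eq:ceiling}
e^*\le1-\frac p{p+2}\,\ell_0(1)^2\left[\sum_{n=1}^\infty\frac{(p/2)_n}{n!}\big(\Delta^n\ell_0(0)\big)^2\right]^{-1}<1 .
\end{equation}
The first inequality is an equality for $p\le13$.
\item[(c)] There are absolute constants $C,c>0$ such that
\[
\frac p{p+2}\le e^*\le\frac p{p+2}+Ce^{-cp}.
\]
\end{enumerate}
\end{Theorem}

By part (c), halfspace depth restores only an exponentially small fraction of what the signs lose. This is not the familiar degeneracy of sample depths when $n$ is too small for the dimension, because here $n\to\infty$ first. It is also a property of this particular depth. If $W_j$ in \eqref{eq:tyler} is the squared sample Mahalanobis distance, then the normalized sample covariance matrix is a solution.

In the plane the ceiling can be approached within the original class of htpeds.

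\begin{Corollary}\label{cor:plane}
At the bivariate normal distribution $e^*=27/28$. This is also the supremum of $e(w)$ over htpeds. It is approached by bounded truncations of
\[
h(d)^2=\frac{65}2r^2+\frac72r^4+\sqrt{\frac2\pi}\left(\frac{26}3r^3+\frac{16}{15}r^5\right),\qquad r=\Phi^{-1}(1-d),\quad 0<d\le\tfrac12 ,
\]
where $\Phi$ is the standard normal distribution function.
\end{Corollary}

\subsection{Multivariate $t$ distributions}
Define
\[
m(b)=E|U_1|^b=\frac{\Gamma(\frac p2)\Gamma(\frac{b+1}2)}{\sqrt\pi\,\Gamma(\frac{b+p}2)},\qquad
\kappa(b)=\frac b{b+p}\,m(b)=\frac b{b+1}\,m(b+2).
\]

\begin{Theorem}\label{thm:t}
The equation $\kappa(\nu/2)=m(\nu)$ has a unique positive root $\nu_p$. It satisfies $\nu_p>4$, and $\nu_p\to4$ as $p\to\infty$. Let $X$ have a $p$-variate $t_\nu$ distribution, $\nu>0$.
\begin{enumerate}
\item[(a)] If $\nu\le4$, or if $p\le9$ and $\nu\le\nu_p$, then $\N=\{0\}$ and $e^*=1$.
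\item[(b)] If $\nu>\nu_p$, then $\N\ne\{0\}$. Moreover $e^*<1$, with at most finitely many exceptional values of $\nu$ when $p=2$ and none when $p\ge3$.
\end{enumerate}
In particular, for $3\le p\le9$ we have $e^*=1$ if and only if $\nu\le\nu_p$.
\end{Theorem}

For $p=3$ we have $m(b)=1/(b+1)$, which gives $\nu_3=3+\sqrt{21}$. So halfspace depth ranks lose no efficiency at the trivariate $t_7$ distribution, but do lose some at $t_8$.

Table \ref{tab} evaluates the constants and compares them with published simulations. For $p=3$ and 4, the simulated efficiency with projection depth already exceeds the asymptotic ceiling for halfspace depth.

\begin{table}[t]
\centering
\begin{footnotesize}
\begin{tabular}{c|cc|cc|c}\hline
$p$ & Tyler & Ceiling $e^*$ & HSD-wCM & PD-wCM & $\nu_p$\\\hline
2 & 0.500 & 0.964 & 0.78 & 0.89 & 10.49\\
3 & 0.600 & 0.901 & 0.80 & 0.92 & 7.58\\
4 & 0.667 & 0.875 & 0.82 & 0.96 & 6.60\\
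5 & 0.714 & 0.868 & -- & -- & 6.11\\\hline
\end{tabular}
\end{footnotesize}
\caption{Normal efficiencies and critical degrees of freedom. HSD-wCM and PD-wCM are the simulated efficiencies at $n=500$ reported by \cite{majumdar15} for Tyler's matrix weighted by halfspace and projection depth.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}
The choice of htped cannot make halfspace depth PCA efficient for normal data, and in high dimensions it can barely improve on Tyler's matrix. For sufficiently heavy-tailed $t$ distributions there is no such limit.

Some questions remain. For $p\ge10$ we have not settled the range $4<\nu\le\nu_p$, and for $p=2$ we have not excluded exceptional values of $\nu$. Outside Corollary \ref{cor:plane}, the weights that approach $e^*$ may change sign or fail to be monotone, so the best htped may do worse than $e^*$. Finally, our bounds concern the estimators of Definition \ref{def:rank}. We do not know whether they extend to arbitrary functions of the $n$ sample ranks.

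\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\section{Form of the blind scores}\label{app:A}

\begin{Lemma}\label{lem:blind}
For $\sigma\in L^2$ put $G(s)=E[\sigma(R)\one\{R>s\}]$. Then $\sigma\in\N$ if and only if
\begin{equation}\label{eq:blind}
G(s)=\frac{\rho(s)}{f_1(s)}\int_0^1G(s/u)P_2(u)\omega(u)\,du\qquad\text{for all }s>0 .
\end{equation}
Also, $\langle Tw,\psi\rangle=p\,Ew$ for every weight $w$.
\end{Lemma}

\begin{proof}
The integral in \eqref{eq:blind} equals $E[\sigma(R)H(s/R)]$. Let $\tau_\sigma(s)$ be the left side of \eqref{eq:blind} minus the right side. Since $|w'|\le Cf_1$, Fubini's theorem gives
\begin{equation}\label{eq:dual}
\langle Tw,\sigma\rangle=w(0)E\sigma+\int_0^\infty w'(s)\tau_\sigma(s)\,ds .
\end{equation}
The function $\tau_\sigma$ is continuous, with $\tau_\sigma(0+)=E\sigma$. We may take $w(0)=0$ and let $w'$ be any continuous function with compact support in $(0,\infty)$. This proves the first claim.

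Next, $\psi\rho=p\rho-(r\rho)'$ and $pH(t)-tH'(t)=t\omega(t)$. Integration by parts gives
\[
E[\psi\one\{R>s\}]=pP(R>s)+s\rho(s),\qquad E[\psi H(s/R)]=E\big[\tfrac sR\,\omega(\tfrac sR)\big]=sf_1(s).
\]
Hence $\tau_\psi(s)=pP(R>s)$ and $E\psi=p$, and \eqref{eq:dual} gives the second claim.
\end{proof}

\paragraph{Normal case.}
Here $x=R^2/2$ has the Gamma$(p/2)$ distribution and $\psi=2x$. For complex-valued $\sigma\in L^2$ put $\ell_\sigma(a)=E[\sigma x^a]/E[x^a]$, $\re a\ge0$. Polynomials in $x$ are dense in $L^2$, so $\ell_\sigma$ determines $\sigma$. Let
\[
\Omega=\{z:|\im z|<\pi/2,\ e^{\re z}<2\cos\im z\},\qquad\theta_j=2\pi j/\beta\quad(j\in\mathbb Z).
\]
Note that $\ii\theta_j\in\Omega$ exactly when $|\theta_j|<\pi/3$, that is, when $|j|<\beta/6$.

\begin{Lemma}\label{lem:normal}
There is an analytic map $z\mapsto\sigma_z$ from $\Omega$ to complex $L^2$ such that $\ell_{\sigma_z}(a)=\ell_0(a)e^{az}$. The functions $\sigma_{\ii\theta_j}$, $|j|<\beta/6$, form a basis of the complexification of $\N$.
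\end{Lemma}

\begin{proof}
\emph{Construction.} For $z\in\Omega$ let $L_z=\exp\{-pz/2+x(1-e^{-z})\}$. Gamma integrals give $\ell_{L_z}(a)=e^{az}$ and
\begin{equation}\label{eq:Lnorm}
\|L_z\|=\big[e^{\re z}(2\cos\im z-e^{\re z})\big]^{-p/4}=(1-|e^z-1|^2)^{-p/4}.
\end{equation}
Thus $L_z$ is analytic in $L^2$, and $\|L_{z-t}\|\le e^{pt/4}\|L_z\|$ for $t\ge0$. Let $Q$ have the Beta$(q,3-q)$ distribution, with $Q=1$ when $p=2$. With $\partial=\beta^{-1}d/dz$, define
\begin{equation}\label{eq:sigmaz}
\sigma_z=\tfrac12\Gamma(q)\,\partial(\partial+1)(\partial+2)\,E_Q\big[L_{z+\beta^{-1}\log Q}\big].
\end{equation}
The expectation converges in $L^2$, locally uniformly in $z$, because $EQ^{-p/(4\beta)}\le EQ^{-1}\le2$. The formula $EQ^u=2\Gamma(u+q)/(\Gamma(q)\Gamma(u+3))$ at $u=a/\beta$ gives $\ell_{\sigma_z}(a)=\ell_0(a)e^{az}$.

\emph{A recurrence.} We have $\rho(s)H(t)/f_1(s)=(s^2/2)^\beta\,t(1-t^2)^\beta/\Gamma(\beta+1)$. A beta integral in \eqref{eq:T} then yields, for $a>0$,
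\begin{equation}\label{eq:shift}
Tv_a=v_a-\frac a{a+\beta q}\,v_{a+\beta},\qquad v_a=\frac{x^a}{E[x^a]} .
\end{equation}
By the Cauchy--Schwarz inequality, both terms of $\tau_\sigma(s)$, even with $|\sigma|$ in place of $\sigma$, are bounded by a polynomial times $e^{-s^2/4}$. So \eqref{eq:dual} holds for $w=v_a$. By uniqueness of Mellin transforms, $\tau_\sigma=0$ if and only if
\begin{equation}\label{eq:rec}
\ell_\sigma(a+\beta)=\frac{a+\beta q}a\,\ell_\sigma(a)\qquad\text{for all }a>0 .
\end{equation}
The function $\ell_0$ satisfies \eqref{eq:rec}. Hence the $\sigma_{\ii\theta_j}$ in the statement are blind. They are linearly independent because the functions $e^{\ii\theta_ja}$ are.

\emph{Completeness.} Let $\sigma$ be blind. By \eqref{eq:rec}, $\ell_\sigma/\ell_0$ is analytic and $\beta$-periodic on $\re a>0$. By Stirling's formula it is $O(e^{\pi|\im a|/2})$ on $1\le\re a\le1+\beta$. Its Fourier series is therefore finite:
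\[
\ell_\sigma(a)=\ell_0(a)\sum_{|\theta_j|\le\pi/2}d_je^{\ii\theta_ja}.
\]
Put $F(\zeta)=\sum_n(p/2)_n\ell_0(n)\zeta^n/n!$. Expanding near 0 and continuing analytically,
\[
E[\sigma e^{\zeta x}]=\sum_jd_jF(e^{\ii\theta_j}\zeta)\qquad(|\zeta|<1,\ \re\zeta<1/2).
\]
The coefficients of $F$ are asymptotic to those of $C_0(1-\zeta)^{-p/2-q}$ for some $C_0>0$. Take $\zeta=te^{-\ii\theta_j}$ with $\pi/3\le|\theta_j|\le\pi/2$, and let $t\uparrow1$. The right side is $(C_0d_j+o(1))(1-t)^{-p/2-q}$. The left side has modulus at most $\|\sigma\|(1-2\re\zeta)^{-p/4}\le\|\sigma\|(1-t)^{-p/4}$. So $d_j=0$.
\end{proof}

\paragraph{Student case.}
Scale is irrelevant, so take $f(r)\propto(1+r^2)^{-(\nu+p)/2}$. Then
\begin{equation}\label{eq:tdata}
\psi(r)=\frac{(\nu+p)r^2}{1+r^2},\qquad\frac{\rho(s)}{f_1(s)}=\frac2{m(\nu)}\Big(\frac{s^2}{1+s^2}\Big)^\beta .
\end{equation}
Suppose that $\kappa(b)=m(\nu)$ for some real $b>\max(2,\nu/2)$. For $j\ge0$ put
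\[
b_j=b+2j,\qquad M_j=\frac{\kappa(b_j)}{\kappa(b)},\qquad A_j=\frac{m(b_j+2)}{\kappa(b)}=\Big(1+\frac1{b_j}\Big)M_j .
\]
Then $A_j$ decreases to 0, $M_0=1$, and
\begin{equation}\label{eq:Mratio}
\frac{M_{j+1}}{M_j}=\frac{(b_j+1)(b_j+2)}{b_j(b_j+p+2)}<1 .
\end{equation}
Define two sequences by $g_0=\pi_0=1$ and
\begin{equation}\label{eq:g}
g_{j+1}=\frac{1-A_j}{1-M_{j+1}}\,g_j,\qquad\pi_{j+1}=\frac{b_j+2}{b_j+p+6}\,\pi_j .
\end{equation}
The $g_j$ are bounded, since $M_{j+1}<A_j<1$ for large $j$.

\begin{Lemma}\label{lem:student}
In this setting there is a nonzero $\sigma\in\N$ such that $\langle\sigma,\psi\rangle$ is a positive multiple of $\sum_jg_j\pi_j$.
\end{Lemma}

\begin{proof}
With $G(s)=s\rho(s)\eta(s)$, equation \eqref{eq:blind} becomes $\eta=K\eta$, where
\[
K\eta(s)=E[\eta(R)P_2(s/R)\mid Z_1=s]
\]
and $Z_1$ is the first coordinate of $Z$. Given $Z_1=s$ we have $R^2=s^2+(1+s^2)Y$, where $Y$ has density proportional to $y^{\beta-1}(1+y)^{-(\nu+p)/2}$. Also $R^2P_2(s/R)=s^2-(1+s^2)Y/(p-1)$.

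Put $\alpha_j=(\nu-b_j)/2-1$ and $\eta_j(r)=r^2(1+r^2)^{\alpha_j}$. Beta integrals give $E(1+Y)^{\alpha_j}=A_j$ and $E[Y(1+Y)^{\alpha_j}]=(p-1)A_j/(b_j+1)$. Hence
\[
(\eta_j-K\eta_j)(s)=(1-M_j)(1+s^2)^{\alpha_j+1}-(1-A_j)(1+s^2)^{\alpha_j}.
\]
Let $\eta=\sum_jg_j\eta_j$. Summing geometric series shows $|\eta|+|r\eta'|\le C(1+r^2)^{(\nu-b)/2}$, and the partial sums obey the same bound. We may therefore apply $K$ termwise. By \eqref{eq:g} the sum telescopes, and $\eta=K\eta$.

Now set $\sigma=-G'/\rho=(\psi-p)\eta-r\eta'$. This lies in $L^2$ because $b>\nu/2$. As $G(\infty)=0$, Lemma \ref{lem:blind} shows that $\sigma$ is blind. It is nonzero since $\eta(r)\sim r^{\nu-b}$. Finally $\langle\sigma,\psi\rangle=\int\psi'G=E[R\psi'(R)\eta(R)]$. Up to a positive factor not depending on $j$, $E[R\psi'\eta_j]$ is the beta function $B(p/2+2,b_j/2+1)$, which is proportional to $\pi_j$.
\end{proof}

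\section{Proofs}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $\mathbb G_n$ be the empirical process indexed by halfspaces. These form a Donsker class, so $\sup|\mathbb G_n|=O_P(1)$ and $\mathbb G_n$ is asymptotically equicontinuous. Write $\mathcal H_{u,z}=\{y:u^Ty\ge u^Tz\}$ for unit $u$, and let $u_n(z)$ attain the minimum defining $D_n(z)$. Then
\[
\mathbb G_n(\mathcal H_{u_n(z),z})\le\sqrt n\,(D_n(z)-D(z))\le\mathbb G_n(\mathcal H_{S(z),z}),
\]
and $0\le\bar F_1(u_n(z)^Tz)-\bar F_1(\|z\|)\le2\sup|\mathbb G_n|/\sqrt n$. Since $\bar F_1$ is strictly decreasing, $u_n(z)\to S(z)$ in probability, uniformly on each annulus $\epsilon\le\|z\|\le1/\epsilon$. There the two bounds differ by $o_P(1)$ uniformly. Elsewhere they are uniformly $O_P(1)$, and the probability outside the annulus tends to 0 with $\epsilon$. By uniform continuity of $\partial_dJ$, replacing $D$ by $D_n$ in the normalized sum therefore adds
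\[
\frac1n\sum_j\partial_dJ(D(X_j),S(X_j))\,\mathbb G_n(\mathcal H_{S(X_j),X_j})+o_P(1).
\]
This is $\sqrt n$ times a $V$-statistic with bounded kernel. Its Hoeffding projection is given by the second term of $\xi$.

The Funk--Hecke formula for the harmonic $u_iu_k$ states that
\[
E[U_iU_k\one\{u^TU\ge t\}]=H(t)\,u_iu_k\qquad(\|u\|=1,\ t>0).
\]
Since $w'=-W'(\bar F_1)f_1$, we also have $Tw(r)=w(r)+E[W'(\bar F_1(R))H(R/r)]$. These two facts give \eqref{eq:proj} and the formula for $J=W(d)u_iu_k$.

For the last claim put $\phi_d(z)=J(d,S(z))$. By homogeneity,
\[
|\phi_d(z-\mu)-\phi_d(z)+\mu^T\nabla\phi_d(z)|\le C(\|\mu\|/\|z\|)^{3/2},
\]
and $ER^{-3/2}<\infty$ by (E1). So the remainder is negligible for $\mu=O_P(n^{-1/2})$. The average of the gradients tends to 0 in probability, because $\nabla\phi_d$ is odd, continuous in $d$ and $O(1/\|z\|)$. This follows the treatment of the SCM by \cite{durre14}.
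\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) The solution set of \eqref{eq:tyler} is affine equivariant up to scale, so first let $X=Z$. Write $V=e^A$ with $A$ symmetric and traceless. The equation becomes
\[
\Psi_n(A):=\frac1n\sum_jW_j\big\{S(e^{-A/2}X_j)S(e^{-A/2}X_j)^T-I/p\big\}=0 .
\]
Near $A=0$, $\Psi_n$ and its derivative converge uniformly in probability to their population versions. The fourth moments of $U$ show that the limiting derivative at 0 is $A\mapsto-(Ew)A/(p+2)$. By Lemma \ref{lem:lin}, $\Psi_n(0)=O_P(n^{-1/2})$. By the inverse function theorem, with probability tending to 1 there is exactly one root in a fixed small neighborhood of 0, and
\[
\hat A=\frac{p+2}{Ew}\Psi_n(0)+o_P(n^{-1/2}).
\]
This root is the one selected, since Tyler's matrix is consistent. For general $X$ we get $V\propto O\Lambda^{1/2}e^{\hat A}\Lambda^{1/2}O^T$, so $\gamma_k^T\hat\gamma_i=\hat A_{ik}/a_{ik}+o_P(n^{-1/2})$. By Lemma \ref{lem:lin} the asymptotic variance of $\sqrt n\gamma_k^T\hat\gamma_i$ is $(p+2)\|Tw\|^2/(p\,a_{ik}^2(Ew)^2)$. This gives the first formula for $e(w)$, and Lemma \ref{lem:blind} gives the second.

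(c) Take any halfspace rank estimator and any $k\ne i$. Express $J_k$ in terms of $U$, and let $\xi$ and $w_k$ be as in \eqref{eq:proj}. The rotation submodel is differentiable in quadratic mean, since its density is positive and $C^1$ and its information is finite and constant \citep[Lemma 7.6]{vdv98}. By equivariance, a rotation through $t/\sqrt n$ shifts the limit of $\sqrt n\gamma_k^T\hat\gamma_i$ by $t$. By Le Cam's third lemma, the shift is $t$ times the covariance of $\xi$ with the score \eqref{eq:score}. Thus $a_{ik}\langle Tw_k,\psi\rangle=1$. Applying the Cauchy--Schwarz inequality in \eqref{eq:proj},
\begin{equation}\label{eq:CS}
E\xi^2\ge p(p+2)\|Tw_k\|^2=\frac1{I_{ik}\,e(w_k)} .
\end{equation}
Here $Ew_k\neq0$ and $e(-w_k)=e(w_k)$. Summing over $k$ and using (a), we obtain $e^*=\sup_we(w)$. The functions $Tw$ form a dense subspace of $\N^\perp$, so this supremum is $\|\psi-\Pi\psi\|^2/\|\psi\|^2$.

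(b) The population DCM is $Ew$ times the SCM, whose eigenvalues are distinct and ordered like the $\lambda_i$ \citep[Section 3.2]{magyar14}. Lemma \ref{lem:lin} and first-order perturbation of eigenvectors show that Definition \ref{def:rank} holds with $J_k(d,s)\propto W(d)(\gamma_i^Ts)(\gamma_k^Ts)$. Each $w_k$ is then a multiple of $w$, and \eqref{eq:CS} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Part (a) counts the basis in Lemma \ref{lem:normal}.

(b) The Laguerre polynomials $\frac{(p/2)_n}{n!}\sum_k(-1)^k\binom nkv_k$ form an orthogonal basis of $L^2$, with squared norms $(p/2)_n/n!$. By Parseval's identity, the series in \eqref{eq:ceiling} equals $\|\sigma_0\|^2$, which is finite. Also $\langle\sigma_0,\psi\rangle=p\,\ell_0(1)>0$ and $\|\psi\|^2=p(p+2)$. Now use Theorem \ref{thm:general}(c), noting that $\sigma_0$ spans $\N$ when $p\le13$.

(c) The constant weight has $T1=1$ and gives the lower bound. It also shows $1\in\N^\perp$. Since $\psi=p+2(x-p/2)$,
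\[
e^*=\frac p{p+2}+\frac4{p(p+2)}\,\|(I-\Pi)(x-p/2)\|^2 .
\]
We show that the last norm is exponentially small. We may assume $p$ is large, and $C,c$ denote positive absolute constants.

By \eqref{eq:Lnorm}, $\|L_z\|\le e^{p|z|^2/2}$ for $|z|\le1/4$. Put $r_0=1/50$. Cauchy's estimates on circles of radius $1/\beta$, applied in \eqref{eq:sigmaz}, give
\begin{equation}\label{eq:sigbound}
\|\sigma_{z-t}\|\le C\exp(pt/4+p|z|^2/2)\qquad(|z|\le r_0,\ t\ge0).
\end{equation}
The analytic function $\chi(z)=(I-\Pi)\sigma_z$ vanishes at each $z_j=\ii\theta_j$ with $|z_j|\le r_0/8$. There are at least $r_0\beta/(8\pi)-1$ such points. Divide $\chi$ by their Blaschke factors $r_0(z-z_j)/(r_0^2-\bar z_jz)$ and apply the maximum principle on $|z|\le r_0$. For real $z$ with $|z|\le r_0/8$, each factor has modulus at most $\sqrt2/8<e^{-1}$. For these $z$,
\begin{equation}\label{eq:small}
\|\chi(z)\|\le C\exp\Big(\frac{pr_0^2}2-\frac{pr_0}{16\pi}\Big)\le Ce^{-cp}.
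\end{equation}
Next we have the identity
\[
x-\frac p2=\frac\beta{\Gamma(q-1)}\int_0^1\sigma_{\beta^{-1}\log s}\,(1-s)^{q-2}\,ds .
\]
Indeed, by \eqref{eq:sigbound} the integrand has norm at most $Cs^{-3/4}$, and both sides have $\ell(a)=a$. Apply $I-\Pi$ and split the integral at $s_0=e^{-r_0\beta/8}$. The part below $s_0$ has norm at most $C\beta s_0^{1/4}$. By \eqref{eq:small} the rest has norm at most $C\beta e^{-cp}$. Both are exponentially small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plane}]
Here $\ell_0(a)=2a(2a+1)(2a+2)$. Its nonzero differences at 0 are 24, 72 and 48. So $e^*=1-\frac12\cdot24^2/8064=27/28$.

The stated function is $w=65v_1+26v_{3/2}+28v_2+16v_{5/2}$. By \eqref{eq:shift}, $Tw=5(13v_1+3v_2-2v_3)$. Since $Ev_a=1$ and $\langle v_j,v_k\rangle=\binom{j+k}j$, we get $Ew=135$ and $\|Tw\|^2=25\cdot378$. Thus
\[
\frac{4(Ew)^2}{8\|Tw\|^2}=\frac{729}{756}=\frac{27}{28}.
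\]
Let $w_L(r)=\int_0^rw'(s)\min\{1,(L-s)_+\}\,ds$, and extend the corresponding $W_L$ by 0 for $d>1/2$. Then $W_L$ is $C^1$, nonnegative and nonincreasing. Both $w_L$ and $Tw_L$ converge pointwise and are dominated by a fixed polynomial. Hence $e(w_L)\to27/28$ as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
\emph{Step 1: the critical value.} The integral formula for the digamma function gives
\[
-a(\log m)'(a)=\int_0^\infty e^{-t}\phi(t/a)\,dt,\qquad\phi(t)=\frac{e^{-t}}{1+e^{-t}}\sum_{l=0}^{p-2}e^{-lt}.
\]
As $\phi$ decreases, the left side increases in $a$. Therefore $m(a)/m(2a)$ increases, and $\kappa(a)/m(2a)$ increases strictly from 0 to $2^\beta>1$. So $\nu_p$ exists and is unique. Since $\kappa(2)=\frac23m(4)$, we have $\nu_p>4$. For fixed $\nu>4$, the ratio $\kappa(\nu/2)/m(\nu)$ is of order $p^{\nu/4-1}$ as $p\to\infty$. Hence $\nu_p\to4$.

\emph{Step 2: complex roots.} We claim that, under the assumptions of (a), the equation $\kappa(b)=m(\nu)$ has no root with $\re b\ge\nu/2$, apart from a simple root at $\nu/2$ when $\nu=\nu_p$. Write $b=a+\ii y$.

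If $\nu\le4$, then $|\kappa(b)|<m(a+2)\le m(\nu)$, which proves the claim.

Now let $p\le9$ and $4<\nu\le\nu_p$. For $y>0$ put $\vartheta(t)=\arctan(y/t)$ and $\Theta(t)=\sum_{j\ge0}(-1)^j\vartheta(t+j)$. Since $\kappa(b)\propto b\,\Gamma(\frac{b+1}2)/\Gamma(\frac{b+p+2}2)$, Euler's product gives the continuous argument
\[
\arg\kappa(b)=\vartheta(a)-\vartheta(a+1)-\sum_{l=3}^{p+1}\Theta(a+l).
\]
We have $\Theta(t)+\Theta(t+1)=\vartheta(t)$. Convexity of $\vartheta$ gives $\vartheta(t)/2\le\Theta(t)\le\vartheta(t-1)/2<\pi/4$ for $t>1$. Hence $\arg\kappa(b)>-(p-1)\pi/4\ge-2\pi$. Since $t\vartheta(t)$ increases, we also have
\[
\arg\kappa(b)\le-\vartheta(a)\Big[\frac a{a+1}+\frac{\delta a}{a+3}-1\Big],
\]
with $\delta=1$ for $p\ge3$ and $\delta=1/2$ for $p=2$. The bracket is positive for $a\ge2$ if $p\ge3$, and for $a>3$ if $p=2$. In these ranges $\kappa(b)$ is not a positive number for nonreal $b$. Dividing by $y$ and letting $y\downarrow0$ also gives $\kappa'(a)<0$ there. As $\kappa(\nu/2)\le m(\nu)$, the claim follows unless $p=2$ and $\nu\le6$.

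In that last case $m(\nu)\ge m(6)=5/16$. The function $\varphi(t)=\frac12\log(1+y^2/t^2)$ is convex and decreasing, so Euler's product gives
\[
\log|m(4+\ii y)/m(4)|=-\sum_{j\ge0}(-1)^j\varphi(5+j)\le-\varphi(5)/2 .
\]
With $m(4)=3/8$ and $Y=y^2$, it follows that
\[
|\kappa(2+\ii y)|^4\le\Big(\frac38\Big)^4\frac{25(4+Y)^2}{(9+Y)^2(25+Y)}\le\Big(\frac38\Big)^4\frac{25}{52}<\Big(\frac5{16}\Big)^4 .
\]
The middle inequality is $Y^3-9Y^2+115Y+1193\ge0$. Since $\kappa$ is bounded on $\re b\ge2$, the maximum principle extends the bound to that half-plane. This proves the claim.

\emph{Step 3: proof of (a).} Let $\sigma\in\N$ and put $y(t)=e^{\nu t/2}G(e^t)$. By the Cauchy--Schwarz inequality, $y(t)\to0$ as $t\to\infty$. Define
\[
k(v)=\frac2{m(\nu)}e^{-(\nu/2+1)v}P_2(e^{-v})\omega(e^{-v}),\qquad(k\star y)(t)=\int_0^\infty k(v)y(t+v)\,dv .
\]
Then $k\in L^1(0,\infty)$, with Laplace transform $\hat k(z)=\kappa(\nu/2+z)/m(\nu)$. By \eqref{eq:tdata}, equation \eqref{eq:blind} reads
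\begin{equation}\label{eq:conv}
y-k\star y=-\epsilon y,\qquad\epsilon(t)=(1+e^{-2t})^\beta-1 .
\end{equation}
We use the Paley--Wiener theorem \citep[Chapter 2, Theorem 4.1]{gls90}: if $k\in L^1(0,\infty)$ and $\hat k\ne1$ on $\re z\ge0$, then $\delta_0-k$ has a convolution inverse $\delta_0+k_1$ with $k_1\in L^1(0,\infty)$. For $\nu<\nu_p$ it applies by Step 2, and gives
\begin{equation}\label{eq:contr}
\sup_{t\ge t_0}|y(t)|\le Ce^{-2t_0}\sup_{t\ge t_0}|y(t)|\qquad(t_0\ge0),
\end{equation}
with $C$ independent of $t_0$.

For $\nu=\nu_p$ put $\bar k(v)=\int_v^\infty k$. This function is integrable and $\bar k(0)=1$. Then $(\bar k\star y)'=k\star y-y=\epsilon y$, and $\bar k\star y\to0$ at infinity. Hence
\[
y(t)-((k-\bar k)\star y)(t)=-\epsilon(t)y(t)-\int_t^\infty\epsilon y .
\]
One minus the transform of $k-\bar k$ is $(1-\hat k(z))(1+1/z)$. By Step 2 it has no zero on $\re z\ge0$, so \eqref{eq:contr} holds again.

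In both cases $y=0$ on some half-line $[t_0,\infty)$. Choose $t_1>0$ with $\int_0^{t_1}|k|<1$. By \eqref{eq:conv}, $|y|\le|k\star y|$, which forces $y=0$ on $[t_0-t_1,t_0]$. Iterating gives $y=0$ everywhere, and so $\sigma=0$. Theorem \ref{thm:general}(c) gives $e^*=1$.

\emph{Step 4: proof of (b).} Since $\kappa(\nu/2)>m(\nu)$ and $\kappa(\infty)=0$, there is a real $b>\nu/2>2$ with $\kappa(b)=m(\nu)$. Lemma \ref{lem:student} gives $\N\ne\{0\}$. By Theorem \ref{thm:general}(c), $e^*<1$ whenever $\Sigma(b):=\sum_jg_j\pi_j\ne0$. From \eqref{eq:Mratio} and \eqref{eq:g},
\[
g_1=-\frac{b+p+2}{(p-1)b-2},\qquad A_1=\frac{(b+1)(b+3)}{b(b+p+2)} .
\]

Let $p\ge3$. Then $(p-2)b>3$, using $\nu_3>6$ when $p=3$. Hence $A_1<1$, and $g_1\le g_j<0$ for all $j\ge1$.

Suppose first that $3b>p-2$. Put $B_j=A_j-M_j=M_j/b_j$. Telescoping \eqref{eq:g} gives $\sum_{j\le l}g_jB_j=-g_l(1-A_l)>0$ for $l\ge1$. Moreover
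\[
\frac{\pi_{j+1}/B_{j+1}}{\pi_j/B_j}=\frac{(b_j+2)(b_j+p+2)}{(b_j+1)(b_j+p+6)}<1,
\]
because the denominator exceeds the numerator by $3b_j-p+2$. Thus $\Sigma(b)>B_0^{-1}\sum_jg_jB_j\ge0$.

Suppose instead that $3b\le p-2$. Then $p\ge9$ and $|g_1|\le(4p+4)/(6p-12)<1$. Summing beta integrals gives $\sum_{j\ge1}\pi_j=(b+2)/(p+2)<1$. Again $\Sigma(b)>0$.

Finally let $p=2$, so that $b>\nu_2/2>3$. The terms of $\Sigma$ are rational functions of $b$. Uniformly in a small complex neighborhood of any real $b>2$, we have $M_j\to0$, $A_j-M_{j+1}=O(j^{-3/2})$ and $\pi_j=O(j^{-3})$. So the $g_j$ are uniformly bounded there, and $\Sigma$ is analytic. For $b\ge11$,
\[
g_2=\frac{3(b+6)}{(b-2)(2b-3)}>0,\qquad A_2=\frac{(b+1)(b+3)(b+5)}{b(b+4)(b+6)}<1 .
\]
Hence $g_j>0$ for all $j\ge2$, and the first three terms give
\[
\Sigma(b)\ge\frac{3(b^3-4b^2-92b+288)}{(b-2)(2b-3)(b+8)(b+10)}>0 .
\]
So $\Sigma$ has only finitely many zeros in $[3,\infty)$. Each corresponds to at most one $\nu$, since $m$ is strictly decreasing.
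\end{proof}

\end{document}
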